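\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\JJ}{\mathcal{J}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Empirical moments and the Christoffel function:\\ short proofs of rank and density recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moment matrix of a measure on an algebraic set carries both the equations of the set and the density of the measure. Pauwels, Putinar and Lasserre made this precise in two theorems: the empirical moment matrix almost surely has the correct rank once the sample size reaches that rank, and the normalized Christoffel function converges uniformly to the density. We give short proofs of both under the original hypotheses. For the first, one relation of algebraic dependence replaces complex analytic geometry. For the second, one application of Pythagoras' theorem replaces both needle polynomials and the Christoffel-Darboux formula. The same argument improves the convergence rate in the degree $d$, for Lipschitz densities on the sphere, from $O(d^{-1/2+\epsilon})$ to $O(d^{-1}\log d)$, which is optimal on the circle.
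\end{abstract}

\section{Introduction}

\subsection*{Algebraic sets from finite samples}
The polynomials of bounded degree which vanish on a cloud of points form the kernel of its moment matrix. Pauwels, Putinar and Lasserre \cite{ppl} proved that, for points drawn from a density on an irreducible real algebraic set, this kernel is almost surely the correct one as soon as a dimension count allows it. The book \cite{lpp} gives a broad account of such methods in data analysis. Related statements were obtained by Cifuentes and Parrilo \cite{cp} for generic samples on a variety, and by Dell'Accio, Sommariva and Vianello \cite{dsv} for interpolation by analytic functions at random nodes.

\subsection*{Asymptotics of the Christoffel function}
There are two classical ways to show that the ratio of the Christoffel functions of two measures tends to their relative density. One multiplies an extremal polynomial by a rapidly decreasing ``needle'' polynomial. This is the method of Kro\'o and Lubinsky \cite{kl}, carried over to singular measures in \cite{ppl}. The other, due to Nevai \cite[Section 6.2]{nevai}, shows that the normalized square of the Christoffel-Darboux kernel is an approximate identity. On the line, this property is derived from the Christoffel-Darboux formula, see Breuer, Last and Simon \cite[Theorem 2.2]{bls}. For multivariate work in this spirit, based on matrix recurrence relations, see Xu \cite{xu}.

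More recently, Finski \cite{finski} proved an averaged form of this concentration for Bernstein-Markov measures, using pluripotential theory. Bentancur, Henrion and Velasco \cite{bhv} changed the estimator by mollifying the kernel, and obtained on the sphere the rates $d^{-2/3}$ and $d^{-4/3}$ for densities of class $C^1$ and $C^2$ respectively.

\subsection*{Results}
The paper \cite{ppl} has two main theorems, and we prove both in full.

(i) The finite sample theorem (Theorem \ref{th:sample}) is obtained by adding one point at a time. From algebraic geometry we use only the meaning of the terms in its statement: irreducibility, dimension and area measure.

(ii) The density theorem (Theorem \ref{th:density}) is obtained within Nevai's framework. Our contribution is a direct proof of the concentration step (Lemma \ref{lem:pythagoras}). The kernels of degrees $d$ and $d+2$ at a point $\x$ are orthogonal for the weight $\|\y-\x\|^2$, so that, for this weight, each of them has smaller norm than their difference. The norm of the difference is small by hypothesis.

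The same lemma gives a better rate on the sphere (Corollary \ref{cor:sphere}), an improvement which was left as a problem in \cite{ppl}.

\subsection*{Organisation of the paper}
Section \ref{sec:setting} fixes the notation. The theorems are stated in Sections \ref{sec:sample} and \ref{sec:density}, and Section \ref{sec:discussion} compares our arguments with earlier ones. The proofs are collected in Section \ref{sec:proofs}. They use no result of \cite{ppl}.

\section{The singular setting}
\label{sec:setting}

\subsection{Notations and definitions}
Let $\RR_d[X]$ be the space of real polynomials in $p$ variables of degree at most $d$, and $s(d)$ its dimension. Let $\mu$ be a Borel probability measure on $\RR^p$ with finite moments. Its \emph{moment matrix} $\MM_{\mu,d}$ is the matrix, in the monomial basis, of the form $(P,Q)\mapsto\int PQ\,d\mu$ on $\RR_d[X]$. Its \emph{Christoffel function} is
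\[
\Lambda_{\mu,d}(\x)=\inf\Big\{\int P^2\,d\mu \;:\; P\in\RR_d[X],\ P(\x)=1\Big\}.
\]

\subsection{Support of the measure}
Write $V$ for the Zariski closure of $\supp(\mu)$, $\II$ for the ideal of polynomials vanishing on $V$, and $\II_d=\II\cap\RR_d[X]$. We have $\int P^2d\mu=0$ exactly when $P$ vanishes on $\supp(\mu)$, that is, on $V$. Therefore
\begin{equation}
\label{eq:rank}
\rank(\MM_{\mu,d})=s(d)-\dim\II_d .
\end{equation}

\subsection{The Christoffel-Darboux kernel}
Let $\lambda$ be a Borel probability measure with compact support $Z\subset\RR^p$, and let $\x\in Z$. The restrictions to $Z$ of the elements of $\RR_d[X]$ form a finite dimensional Hilbert space for the scalar product of $L^2(\lambda)$. Hence there is $K_d=\kappa_{\lambda,d}(\x,\cdot)\in\RR_d[X]$, unique as a function on $Z$, such that
\begin{equation}
\label{eq:reproducing}
\int PK_d\,d\lambda=P(\x)\qquad\text{for all }P\in\RR_d[X].
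\end{equation}
Taking $P=K_d$ gives $\int K_d^2\,d\lambda=K_d(\x)$, and taking $P=1$ shows that this number is not zero. Thus
\[
d\nu_{\x,d}=\frac{K_d^2}{K_d(\x)}\,d\lambda
\]
is a probability measure on $Z$.

\section{Finite sample approximation}
\label{sec:sample}
Let $\x_1,\x_2,\ldots$ be independent with law $\mu$, and set $\mu_n=\frac1n\sum_{i=1}^n\delta_{\x_i}$.

\subsection{Assumptions and main result}
The set $V$ is \emph{irreducible} when the ring $\RR[V]=\RR[X]/\II$ has no zero divisors. Its \emph{dimension} $q$ is the largest number of elements of $\RR[V]$ which are algebraically independent over $\RR$. For the equivalence with the other usual definitions see \cite[Chapters 4 and 9]{clo}. As in \cite{ppl}, the \emph{area measure} $\sigma_V$ is the $q$-dimensional volume on the regular part $V^\circ$ of $V$, which is a smooth $q$-dimensional submanifold of $\RR^p$, possibly disconnected \cite[Section 3.3]{bcr}. By definition it gives no mass to $V\setminus V^\circ$.

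\begin{assumption}
\label{ass:sample}
$V$ is irreducible and $\mu$ is absolutely continuous with respect to $\sigma_V$.
\end{assumption}

\begin{theorem}[{\cite[Section 4]{ppl}}]
\label{th:sample}
Under Assumption \ref{ass:sample}, let $d\geq1$ and $n\geq\rank(\MM_{\mu,d})$. Then, with probability one,
\[
\rank(\MM_{\mu_n,d})=\rank(\MM_{\mu,d})
\qquad\text{and}\qquad
\Big\{P\in\RR_d[X]:\sum_{i=1}^nP(\x_i)^2=0\Big\}=\II_d .
\]
\end{theorem}

The proof is in Section \ref{sec:proofSample}.

\section{Reference measure with uniform asymptotic behavior}
\label{sec:density}

\subsection{Main assumption and example}
\begin{assumption}
\label{ass:density}
$\lambda$ is a Borel probability measure with compact support $Z\subset\RR^p$, and $N$ is a polynomial, positive on $[0,\infty)$, such that $N(d)\Lambda_{\lambda,d}\to1$ uniformly on $Z$ as $d\to\infty$.
\end{assumption}

The model case is the uniform probability measure on the sphere $\mathbb{S}^{p-1}$, $p\geq2$. By rotation invariance, $1/\Lambda_{\lambda,d}(\x)=\kappa_{\lambda,d}(\x,\x)$ is constant on the sphere. It therefore equals its mean, which is the dimension of the space of spherical polynomials of degree at most $d$:
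\begin{equation}
\label{eq:sphere}
\frac1{\Lambda_{\lambda,d}(\x)}=N(d)=\Big(1+\frac{2d}{p-1}\Big)\prod_{j=1}^{p-2}\Big(1+\frac dj\Big).
\end{equation}

\subsection{Main result}
\begin{theorem}[{\cite[Section 5]{ppl}}]
\label{th:density}
Under Assumption \ref{ass:density}, let $d\mu=f\,d\lambda$ be a probability measure, with $f$ continuous and positive on $Z$. Then
\[
\lim_{d\to\infty}\ \sup_{\x\in Z}\,|N(d)\Lambda_{\mu,d}(\x)-f(\x)|=0 .
\]
\end{theorem}

The proof is in Section \ref{sec:proofDensity}. For Lipschitz densities on the sphere, \cite{ppl} gives the rate $O(d^{\alpha-1})$ for every $\alpha\in(1/2,1)$. Our proof yields the following, see Section \ref{sec:proofSphere}.

\begin{corollary}
\label{cor:sphere}
Let $\lambda$ be the uniform probability measure on $\mathbb{S}^{p-1}$, $p\geq 2$, and let $d\mu=f\,d\lambda$ be a probability measure, where $f$ is $L$-Lipschitz and $0<c\leq f\leq C$ on $\mathbb{S}^{p-1}$. Then for all $d\geq1$,
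\[
\sup_{\x\in\mathbb{S}^{p-1}}|N(d)\Lambda_{\mu,d}(\x)-f(\x)|\leq 2^{p+1}\,\frac{CL}{c}\,\frac{1+\log d}{d}.
\]
For $p=2$ the order $d^{-1}\log d$ cannot be improved.
\end{corollary}

\section{Discussion: comparison with earlier proofs}
\label{sec:discussion}

\paragraph{Finite samples.}
The proof in \cite{ppl} studies a determinant of kernel values on a power of $V$. It needs the irreducibility of that power, a complexification, R\"uckert's analytic Nullstellensatz and Serre's comparison of algebraic and analytic local rings. One can shorten it by quoting two facts: a proper algebraic subset of $V$ has smaller dimension, and it splits into finitely many manifolds of at most that dimension. Lemma \ref{lem:null} quotes neither. It applies the cancellation from the textbook proof of the first fact \cite[Chapter I, Section 6]{shafarevich} directly in a coordinate chart, so that the structure of the zero set never has to be examined. Adding sample points one by one is a familiar device, see \cite{cp,dsv}.

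\paragraph{Density.}
The proof in \cite{ppl}, following \cite{kl}, builds needle polynomials from Chebyshev polynomials, compares supremum and $L^2$ norms, and balances a localization radius against a shift of the degree. It does so once for each direction of the inequality. Nevai's bounds (Lemma \ref{lem:nevai}) treat the two directions together, but leave one to prove that $\nu_{\x,d}$ concentrates at $\x$. In our setting the classical route to this would go through orthonormal bases, a matrix three term recurrence modulo the ideal of $Z$ (see \cite{css}), the resulting Christoffel-Darboux formula and bounds on its coefficients. Lemma \ref{lem:pythagoras} uses only \eqref{eq:reproducing}. The orthogonality it exploits is the one behind the classical kernel polynomials \cite[Section 3.1]{szego}. Needle polynomials remain useful for the local results of \cite{kl}, in which the two measures are comparable only near $\x$; these are not part of Theorem \ref{th:density}.

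\section{Proofs}
\label{sec:proofs}

\subsection{Finite sample approximation, proof of Theorem \ref{th:sample}}
\label{sec:proofSample}

\begin{lemma}
\label{lem:null}
If $V$ is irreducible and $P\notin\II$, then $\sigma_V(\{\x\in V:P(\x)=0\})=0$.
\end{lemma}

\begin{proof}
If $q=0$, then $V$ is a point and the claim is clear. Otherwise, by the inverse function theorem, $V^\circ$ is covered by countably many relatively open sets $U$, on each of which some $q$ of the $p$ coordinates, say $t=(t_1,\ldots,t_q)$, form a chart. Fix such a $U$. The $q+1$ elements $t_1,\ldots,t_q,P$ of $\RR[V]$ are algebraically dependent:
\[
a_0(t)+a_1(t)P+\cdots+a_m(t)P^m=0\quad\text{on }V,
\]
where the $a_j$ are polynomials in $q$ variables, not all zero. Since $\RR[V]$ has no zero divisors, we may cancel a power of $P$ and assume $a_0\neq0$. The chart $t$ then maps $U\cap\{P=0\}$ into $\{a_0=0\}\subset\RR^q$. The zero set of a nonzero polynomial on $\RR^q$ is Lebesgue null, by Fubini's theorem and induction on $q$. As $\sigma_V$ has a density in the chart, $\sigma_V(U\cap\{P=0\})=0$.
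\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sample}]
We may assume that all $\x_i$ lie in $V$. Let $\JJ_n\supset\II_d$ be the space of those $P\in\RR_d[X]$ which vanish at $\x_1,\ldots,\x_n$, with $\JJ_0=\RR_d[X]$. By \eqref{eq:rank} applied to $\mu_n$, we have $\dim\JJ_n=s(d)-\rank(\MM_{\mu_n,d})$ for $n\geq1$. In particular this dimension is a Borel function of the sample.

Fix $\x_1,\ldots,\x_n$. If $\JJ_n\neq\II_d$, pick $P\in\JJ_n\setminus\II_d$. By Lemma \ref{lem:null}, $P(\x_{n+1})\neq0$ for $\mu$-almost every $\x_{n+1}$, and then $\JJ_{n+1}\subsetneq\JJ_n$. By Fubini's theorem, the chain $\JJ_0\supset\JJ_1\supset\cdots$ therefore almost surely decreases strictly until it reaches $\II_d$. This takes at most $s(d)-\dim\II_d=\rank(\MM_{\mu,d})$ steps. From then on $\JJ_n=\II_d$, which gives both assertions.
\end{proof}

\subsection{Convergence to the density, proof of Theorem \ref{th:density}}
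\label{sec:proofDensity}
In the next two lemmas, $\lambda$ is any Borel probability measure with compact support $Z$, and $\x\in Z$. The first is Nevai's \cite[Theorem 6.2.3]{nevai}; its proof is the same in any dimension.

\begin{lemma}
\label{lem:nevai}
If $d\mu=f\,d\lambda$ with $f$ continuous and positive on $Z$, then
\begin{equation}
\label{eq:nevai}
\Big(\int\frac1f\,d\nu_{\x,d}\Big)^{-1}\leq K_d(\x)\,\Lambda_{\mu,d}(\x)\leq\int f\,d\nu_{\x,d}.
\end{equation}
In particular, taking $f=1$, we have $K_d(\x)=1/\Lambda_{\lambda,d}(\x)$.
\end{lemma}

\begin{proof}
The choice $P=K_d/K_d(\x)$ gives the upper bound. For the lower bound, let $P\in\RR_d[X]$ with $P(\x)=1$. By \eqref{eq:reproducing} and the Cauchy-Schwarz inequality,
\[
1=\Big(\int PK_d\,d\lambda\Big)^2\leq\int P^2f\,d\lambda\int\frac{K_d^2}f\,d\lambda
=K_d(\x)\int P^2\,d\mu\int\frac1f\,d\nu_{\x,d}.\qedhere
\]
\end{proof}

\begin{lemma}
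\label{lem:pythagoras}
If $w\in\RR_m[X]$ satisfies $w(\x)=0$ and $0\leq w\leq M$ on $Z$, then
\[
\int w\,d\nu_{\x,d}\leq M\Big(\frac{K_{d+m}(\x)}{K_d(\x)}-1\Big).
\]
\end{lemma}

\begin{proof}
The polynomial $wK_d$ has degree at most $d+m$ and vanishes at $\x$, so $\int wK_dK_{d+m}\,d\lambda=0$ by \eqref{eq:reproducing}. Hence
\[
\int wK_d^2\,d\lambda\leq\int w\,(K_{d+m}-K_d)^2\,d\lambda\leq M\int(K_{d+m}-K_d)^2\,d\lambda=M\big(K_{d+m}(\x)-K_d(\x)\big).
\]
The first step is Pythagoras' theorem in $L^2(w\,d\lambda)$, and the last follows by expanding the square and using \eqref{eq:reproducing}. Divide by $K_d(\x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:density}]
All limits below are taken as $d\to\infty$ and are uniform in $\x\in Z$. Assumption \ref{ass:density} says that $K_d(\x)/N(d)\to1$. Since $N$ is a polynomial, it follows that $K_{d+2}(\x)/K_d(\x)\to1$. Lemma \ref{lem:pythagoras}, with $w(\y)=\|\y-\x\|^2$ and $M=\operatorname{diam}(Z)^2$, gives
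\[
\int\|\y-\x\|^2\,d\nu_{\x,d}(\y)\to0 .
\]
We finish with Korovkin's standard argument. Let $g$ be continuous on $Z$ and $\epsilon>0$. As $g$ is bounded and uniformly continuous, there is a constant $A$ such that $|g(\y)-g(\x)|\leq\epsilon+A\|\y-\x\|^2$ for all $\x,\y\in Z$. Integrating in $\y$, we see that $\int g\,d\nu_{\x,d}\to g(\x)$.

Apply this to $g=f$ and $g=1/f$. Since $f$ lies between two positive constants, both bounds in \eqref{eq:nevai} tend to $f(\x)$. Thus $K_d(\x)\Lambda_{\mu,d}(\x)\to f(\x)$, and so $N(d)\Lambda_{\mu,d}(\x)\to f(\x)$.
\end{proof}

\begin{remark}
The proof shows that $\Lambda_{\mu,d}/\Lambda_{\lambda,d}\to f$ uniformly on $Z$ whenever $\Lambda_{\lambda,d}/\Lambda_{\lambda,d+2}\to1$ uniformly on $Z$. It therefore covers the variant mentioned in \cite{ppl}, in which the limit $1$ in Assumption \ref{ass:density} is replaced by a positive continuous function $h$. The limit in Theorem \ref{th:density} is then $hf$.
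\end{remark}

\subsection{The rate on the sphere, proof of Corollary \ref{cor:sphere}}
\label{sec:proofSphere}

\begin{proof}
Fix $\x\in\mathbb{S}^{p-1}$ and write $\nu=\nu_{\x,d}$, $\rho=\int\|\y-\x\|\,d\nu(\y)$ and $H=(\int f^{-1}d\nu)^{-1}\leq C$. We have
\[
\int f\,d\nu-f(\x)\leq L\rho,\qquad
f(\x)-H=H\int\frac{f(\x)-f(\y)}{f(\y)}\,d\nu(\y)\leq\frac{CL}c\,\rho .
\]
Since $K_d(\x)=N(d)$, Lemma \ref{lem:nevai} gives $|N(d)\Lambda_{\mu,d}(\x)-f(\x)|\leq CL\rho/c$. By the Cauchy-Schwarz inequality and Lemma \ref{lem:pythagoras}, $\rho^2\leq4(N(d+2)/N(d)-1)=O(1/d)$, which already implies the rate of \cite{ppl}.

To do better, let $\theta\in[0,\pi]$ be the angle between $\x$ and $\y$, and let $w_m(\y)=(1-\cos m\theta)/2$. This is a polynomial of degree $m$ in $\cos\theta=\langle\x,\y\rangle$. It vanishes at $\x$ and takes values in $[0,1]$ on the sphere. The Fourier series of $|\sin(\theta/2)|$ reads
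\begin{equation}
\label{eq:fourier}
\|\y-\x\|=2\sin\frac\theta2=\frac{16}\pi\sum_{m\geq1}\frac{w_m(\y)}{4m^2-1}.
\end{equation}
For $m\leq d$, Lemma \ref{lem:pythagoras} and \eqref{eq:sphere} give $\int w_m\,d\nu\leq(1+m/d)^{p-1}-1\leq2^{p-1}m/d$. For $m>d$ we use $\int w_m\,d\nu\leq1$. As $4m^2-1\geq3m^2$,
\[
\rho\leq\frac{16}{3\pi}\Big(\frac{2^{p-1}}d\sum_{m\leq d}\frac1m+\sum_{m>d}\frac1{m^2}\Big)\leq2^{p+1}\,\frac{1+\log d}d,
\]
which proves the bound.

Finally let $p=2$. Then $N=N(d)=2d+1$ and $K_d=\sum_{|j|\leq d}e^{ij\theta}$, so the density of $\nu$ is the Fej\'er kernel $\sum_{|j|\leq N}(1-|j|/N)e^{ij\theta}$. Hence $\int w_m\,d\nu=m/(2N)$ for $m\leq N$, and \eqref{eq:fourier} gives $\rho\geq2\log N/(\pi N)$. Take the Lipschitz density $f(\y)=a/(3-\|\y-\x\|)$, where $a>0$ is the normalizing constant. By Lemma \ref{lem:nevai},
\[
N(d)\Lambda_{\mu,d}(\x)-f(\x)\geq\frac a{3-\rho}-\frac a3\geq\frac{a\rho}9\geq\frac{2a}{9\pi}\,\frac{\log(2d+1)}{2d+1}.\qedhere
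\]
\end{proof}

\end{document}
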